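# A Short Convergence Proof for a Feasible Direction Algorithm in Nonlinear Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Canelas, Carrasco and López for their feasible direction algorithm for nonlinear second-order cone programs. Suppose that the data are continuously differentiable, the starting point is feasible and nondegenerate, and the Hessian and multiplier estimates remain bounded and uniformly positive. We show that every nondegenerate accumulation point of the iterates is stationary. One identity for the image of the arrow matrix gives both the solvability of the linear systems and the feasibility of the search direction. The line search is handled by testing a single step size at the accumulation point. The proof covers any number of cones and needs no spectral decompositions, Lipschitz constants or quantitative step size bounds.

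**Keywords:** Feasible direction, second-order cone programming, interior point algorithm, global convergence.

## 1 Introduction

This note concerns the *nonlinear second-order cone program*

$$
\min_{x\in\mathbb{R}^n} f(x)\quad\text{s.t.}\quad g^j(x)\in\mathcal{K}^{m_j},\quad j=1,\dots,J, \tag{NSOCP}
$$

where $f\colon\mathbb{R}^n\to\mathbb{R}$ and $g^j\colon\mathbb{R}^n\to\mathbb{R}^{m_j}$ are continuously differentiable. Here $\mathcal{K}^{\ell}=\{(v_1,\bar v)\in\mathbb{R}\times\mathbb{R}^{\ell-1}:\|\bar v\|\le v_1\}$, with $\mathcal{K}^1=\mathbb{R}_+$. See [1, 3] for background.

Feasible methods that obtain their directions from linear systems were developed for nonlinear programming by Panier, Tits and Herskovits [9], Herskovits [7], and Tits et al. [11]. A semidefinite version appears in [2]. Canelas, Carrasco and López [5] extended the algorithm FDIPA of [7] to (NSOCP). Their main result [5, Theorem 3.11] states that all accumulation points are stationary, under assumptions that include Lipschitz derivatives and a compact level set of nondegenerate points.

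Their proof, written for one cone, has two laborious parts. First, the boundary of the cone is studied by spectral decompositions in four places [5, Proposition 2.3 and Lemmas 3.3, 3.4, 3.9]. Second, a continuous positive lower bound for the step size is constructed. This takes a Lipschitz Taylor estimate, an infimum of roots of quadratics, and two estimates imported from [7]; see [5, Remark 3.6 and Lemmas 3.8, 3.9].

We replace these parts by two observations.

1. The image of the arrow matrix of a point of the cone is the lineality space of the tangent cone at that point. This makes the linear systems nonsingular at nondegenerate points, and it also makes the search direction point into the cone.
2. The strict forms of the two line search tests are open conditions. A step size that passes them at an accumulation point therefore passes them at nearby iterates, and no estimate is needed.

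The result is Theorem 3.2. It treats the same algorithm, with the same bounds on the updates, for any number of cones. It drops the Lipschitz hypothesis and requires nondegeneracy only at the starting point and at the accumulation point considered. The theorem of [5] follows at once (Corollary 3.3).

Both observations have precedents. The first is a form of the known description of the tangent cone [3], and its semidefinite analogue is due to Lourenço, Fukuda and Fukushima [8, Proposition 4.1]. The second is a classical device for Armijo rules, which we take from Polak's convergence theory [10]. The descent identity (3.7) and the concluding contradiction follow [5, 7]. Our contribution is to show that these elements suffice for the whole theorem. All comparisons are with the 2014 text [5], which contains the only earlier proof we have seen. We have not been able to consult the later journal version [6].

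Section 2 contains two elementary facts about the cone. Section 3 analyzes one iteration and then proves convergence. Section 4 closes with some remarks.

## 2 Preliminaries

Put $\mathcal{K}=\mathcal{K}^{m_1}\times\dots\times\mathcal{K}^{m_J}\subset\mathbb{R}^m$, $g=(g^1,\dots,g^J)$ and $\Omega=\{x:g(x)\in\mathcal{K}\}$. The Jacobian of $g$ is $\nabla g(x)\in\mathbb{R}^{m\times n}$. We write $u\preceq v$ for $v-u\in\mathcal{K}$, and $\mathcal{S}^n_{++}$ for the symmetric positive definite matrices. The tangent cone of convex analysis at $v\in\mathcal{K}$ is (see [4])

$$
\mathcal{T}_{\mathcal{K}}(v)=\{h:\operatorname{dist}(v+th,\mathcal{K})=o(t)\ \text{as } t\downarrow0\}.
$$

The largest subspace it contains is denoted by $\operatorname{Lin}\mathcal{T}_{\mathcal{K}}(v)$.

### 2.1 Algebra preliminaries

For a single block $v=(v_1,\bar v)$, set

$$
\operatorname{Arw}(v)=\begin{pmatrix}v_1&\bar v^\top\\ \bar v&v_1I\end{pmatrix},\qquad e=(1,0,\dots,0).
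$$

For several blocks, $\operatorname{Arw}(v)$ is block diagonal and $e$ is formed block by block. Thus $e\in\operatorname{int}\mathcal{K}$ and $\operatorname{Arw}(v)e=v$. In each block,

$$
\langle\operatorname{Arw}(v)h,h\rangle=v_1\|h\|^2+2h_1\langle\bar v,\bar h\rangle\ge(v_1-\|\bar v\|)\|h\|^2 .
$$

Hence $\operatorname{Arw}(v)$ is positive semidefinite for $v\in\mathcal{K}$ and positive definite for $v\in\operatorname{int}\mathcal{K}$. Two vectors *operator commute* if their arrow matrices commute.

**Lemma 2.1.** *For every $v\in\mathcal{K}$ we have $\operatorname{Im}\operatorname{Arw}(v)=\operatorname{Lin}\mathcal{T}_{\mathcal{K}}(v)$.*

*Proof.* Both sides are products over the blocks, so we may take $J=1$. If $v\in\operatorname{int}\mathcal{K}$, both sides are $\mathbb{R}^m$. If $v=0$, both are $\{0\}$, because $\mathcal{T}_{\mathcal{K}}(0)=\mathcal{K}$ contains no line.

Otherwise $v_1=\|\bar v\|>0$. The function $u\mapsto u_1-\|\bar u\|$ defining $\mathcal{K}$ is then smooth near $v$, with gradient $\hat v/v_1$ at $v$, where $\hat v=(v_1,-\bar v)$. So the tangent cone is the half-space $\{h:\langle\hat v,h\rangle\ge0\}$, and the right side is $\hat v^\perp$. The symmetric matrix $\operatorname{Arw}(v)$ annihilates $\hat v$ and has rank at least $m-1$, since it contains the block $v_1I$. Its image is therefore $\hat v^\perp$ too. □

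### 2.2 Feasible direction

**Lemma 2.2.** *Let $x\in\Omega$ and $\nabla g(x)d=\rho e+h$, where $\rho>0$ and $h\in\mathcal{T}_{\mathcal{K}}(g(x))$. Then $g(x+td)\in\operatorname{int}\mathcal{K}$ for all small $t>0$.*

*Proof.* Write $g(x)+th=v(t)+o(t)$ with $v(t)\in\mathcal{K}$. For small $t>0$,

$$
g(x+td)=v(t)+t\,(\rho e+o(1))\in\mathcal{K}+\operatorname{int}\mathcal{K}\subset\operatorname{int}\mathcal{K}.\qquad\square
$$

## 3 Convergence of the feasible direction interior point algorithm

We use the notions of stationarity and nondegeneracy from [5].

**Definition 3.1.** A point $x\in\Omega$ is *stationary* if there is $z=(z^1,\dots,z^J)\in\mathbb{R}^m$ with

$$
\nabla f(x)=\nabla g(x)^\top z,\qquad \langle g^j(x),z^j\rangle=0,\quad j=1,\dots,J.
$$

A point $x\in\Omega$ is *nondegenerate* if

$$
\operatorname{Im}\nabla g(x)+\operatorname{Lin}\mathcal{T}_{\mathcal{K}}(g(x))=\mathbb{R}^m .
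$$

Every point with $g(x)\in\operatorname{int}\mathcal{K}$ is nondegenerate, since its tangent cone is $\mathbb{R}^m$.

### 3.1 The Newton-like iteration

Fix $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$. Call a triple $(x,y,B)$ *admissible* if $x\in\Omega$ is nondegenerate, $y\in\operatorname{int}\mathcal{K}$ operator commutes with $g(x)$, and $B\in\mathcal{S}^n_{++}$. For such a triple, the algorithm solves

$$
M\begin{pmatrix}d_a&d_b\\ y_a&y_b\end{pmatrix}=\begin{pmatrix}-\nabla f(x)&0\\0&y\end{pmatrix},
\qquad
M=\begin{pmatrix}B&-\nabla g(x)^\top\\ \operatorname{Arw}(y)\nabla g(x)&\operatorname{Arw}(g(x))\end{pmatrix}. \tag{3.1}
$$

Put $\alpha=\langle\nabla f(x),d_a\rangle$ and $\beta=\langle\nabla f(x),d_b\rangle$. If $d_a\ne0$, the search direction is

$$
d=d_a+\rho d_b,\qquad
\rho=\begin{cases}\min\{\varphi\|d_a\|^2,\ (\xi-1)\alpha/\beta\}&\text{if }\beta>0,\\ \varphi\|d_a\|^2&\text{otherwise.}\end{cases} \tag{3.2}
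$$

The next lemma concerns one fixed triple. We shall apply it both to the iterates and to their limit.

**Lemma 3.1.** *Let $(x,y,B)$ be admissible.*

*(a) The matrix $M$ is nonsingular.*

*(b) If $d_a=0$, then $x$ is stationary.*

*(c) If $d_a\neq0$, then $\alpha<0$, $\langle\nabla f(x),d\rangle<0$, and*

$$
\frac1\rho=\max\left\{\frac1{\varphi\|d_a\|^2},\ \frac{\beta}{(\xi-1)\alpha}\right\}>0. \tag{3.3}
$$

*Moreover, all small $t>0$ satisfy*

$$
f(x+td)<f(x)+t\eta\langle\nabla f(x),d\rangle,\qquad g(x+td)\in\operatorname{int}\mathcal{K}. \tag{3.4}
$$

*Proof.* Let $G=\nabla g(x)$ and $A=\operatorname{Arw}(y)^{-1}\operatorname{Arw}(g(x))$. The two factors of $A$ are symmetric and commute. The first is positive definite and the second is positive semidefinite. Hence $A$ is symmetric positive semidefinite and has the same image as $\operatorname{Arw}(g(x))$. By Lemma 2.1,

$$
\operatorname{Im}A=\operatorname{Lin}\mathcal{T}_{\mathcal{K}}(g(x)). \tag{3.5}
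$$

Since $\operatorname{Arw}(y)^{-1}y=e$, a system $M(p,z)=(-c,\,ry)$ with $c\in\mathbb{R}^n$ and $r\in\mathbb{R}$ is equivalent to

$$
Bp-G^\top z=-c,\qquad Gp+Az=re. \tag{3.6}
$$

When $r=0$, multiply these equations by $p^\top$ and $z^\top$, respectively, and add them to get

$$
\langle Bp,p\rangle+\langle Az,z\rangle=-\langle c,p\rangle. \tag{3.7}
$$

(a) If $M(p,z)=0$, then (3.7) gives $p=0$, and (3.6) gives $G^\top z=0$ and $Az=0$. So $z$ is orthogonal to $\operatorname{Im}G+\operatorname{Im}A$. This sum is $\mathbb{R}^m$ by (3.5) and nondegeneracy, so $z=0$.

(b) If $d_a=0$, then (3.1) gives $\nabla f(x)=G^\top y_a$ and $\operatorname{Arw}(g(x))y_a=0$. The first row of the $j$-th block of the latter equation is $\langle g^j(x),y_a^j\rangle=0$.

(c) Taking $(p,z)=(d_a,y_a)$ and $c=\nabla f(x)$ in (3.7) gives $\alpha\le-\langle Bd_a,d_a\rangle<0$. Thus $(\xi-1)\alpha>0$, and (3.3) restates the rule (3.2). In particular $\rho\beta\le(\xi-1)\alpha$, so

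$$
\langle\nabla f(x),d\rangle=\alpha+\rho\beta\le\xi\alpha<0 .
$$

As $\eta<1$, differentiability of $f$ gives the first condition in (3.4) for small $t>0$.

Finally, $d$ and $z=y_a+\rho y_b$ solve (3.6) with $c=\nabla f(x)$ and $r=\rho$. Hence $Gd=\rho e-Az$, and $-Az\in\mathcal{T}_{\mathcal{K}}(g(x))$ by (3.5). Lemma 2.2 gives the second condition. □

### 3.2 Algorithm FDIPA and its global convergence

The algorithm of [5, Section 3.2] is as follows.

**Algorithm FDIPA-NSOCP.**

**Step 0.** Take an admissible triple $(x^0,y^0,B^0)$ and set $k=0$.

**Step 1.** Solve (3.1) at $(x^k,y^k,B^k)$. Stop if $d_a^k=0$. Otherwise compute $\rho^k$ and $d^k$ from (3.2).

**Step 2.** Let $t^k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that

$$
f(x^k+td^k)\le f(x^k)+t\eta\langle\nabla f(x^k),d^k\rangle,\qquad g(x^k+td^k)\in\operatorname{int}\mathcal{K}.
$$

**Step 3.** Set $x^{k+1}=x^k+t^kd^k$. Choose $B^{k+1}\in\mathcal{S}^n_{++}$, and choose $y^{k+1}\in\operatorname{int}\mathcal{K}$ that operator commutes with $g(x^{k+1})$. Increase $k$ by one and return to Step 1.

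Step 0 includes the starting points allowed in [5], and also nondegenerate boundary points. The choices in Step 3 are subject to the following bounds, which are Assumptions 3.5 and 3.6 of [5].

**Assumption 3.1.** There are constants $\sigma_1,\sigma_2,c^I,c^S>0$ such that, for all $k$, the eigenvalues of $B^k$ lie in $[\sigma_1,\sigma_2]$ and $c^Ie\preceq y^k\preceq c^Se$.

For example, $B^k=I$ and $y^k=e$ are always allowed. The assumption confines $(y^k,B^k)$ to a compact subset of $\operatorname{int}\mathcal{K}\times\mathcal{S}^n_{++}$. Indeed, $y^k$ lies in the closed set $c^Ie+\mathcal{K}\subset\operatorname{int}\mathcal{K}$, and the first coordinate of each of its blocks is at most $c^S$.

**Theorem 3.2 (Global convergence).** *Let $f$ and $g$ be continuously differentiable, let $x^0\in\Omega$ be nondegenerate, and let Assumption 3.1 hold. Then Algorithm FDIPA-NSOCP is well defined, its iterates are feasible, and $f(x^k)$ is decreasing. If the algorithm stops, it stops at a stationary point. Otherwise, every nondegenerate accumulation point of $\{x^k\}$ is stationary.*

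*Proof.* Suppose that the $k$-th triple is admissible. By Lemma 3.1, either the algorithm stops at a stationary point, or Step 2 succeeds and $f(x^{k+1})<f(x^k)$. In the second case $g(x^{k+1})\in\operatorname{int}\mathcal{K}$, so the next triple is admissible. Induction proves everything except the last assertion.

Let $x^*$ be a nondegenerate accumulation point. By compactness, there is an infinite set of indices $N$ along which

$$
(x^k,y^k,B^k)\to(x^*,y^*,B^*),\qquad y^*\in\operatorname{int}\mathcal{K},\quad B^*\in\mathcal{S}^n_{++}.
$$

Feasibility and commutation of matrices pass to the limit, so the limit triple is admissible. We mark with a star the quantities that (3.1) and (3.2) assign to it. Since $M^*$ is nonsingular, $d_a^k\to d_a^*$ and $d_b^k\to d_b^*$ along $N$. By Lemma 3.1(b), it suffices to show that $d_a^*=0$.

Suppose that $d_a^*\neq0$. Then $\alpha^*<0$, and (3.3) gives $\rho^k\to\rho^*$, hence $d^k\to d^*$, along $N$. By Lemma 3.1(c), we can fix one $t\in\{1,\nu,\nu^2,\dots\}$ for which (3.4) holds at $(x^*,d^*)$. For this fixed $t$, both conditions in (3.4) are open in $(x,d)$. They therefore hold at $(x^k,d^k)$ for all large $k\in N$, and Step 2 returns $t^k\ge t$. For these $k$,

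$$
f(x^{k+1})-f(x^k)\le t\eta\langle\nabla f(x^k),d^k\rangle\longrightarrow t\eta\langle\nabla f(x^*),d^*\rangle<0 .
$$

But the decreasing sequence $\{f(x^k)\}$ has a subsequence tending to $f(x^*)$. It therefore converges, and the left side tends to $0$, a contradiction. □

**Corollary 3.3 ([5, Theorem 3.11]).** *Let $f$ and $g$ be continuously differentiable and let Assumption 3.1 hold. Suppose that $\Omega_a=\{x\in\Omega:f(x)\le a\}$ is compact, that all its points are nondegenerate, and that $x^0\in\Omega_a$. Then the algorithm either stops at a stationary point, or generates a sequence that has accumulation points, all of which are stationary.*

*Proof.* The iterates stay in the compact set $\Omega_a$. So accumulation points exist and lie in $\Omega_a$, where they are nondegenerate. □

## 4 Concluding remarks

The hypotheses of Corollary 3.3 are contained in Assumptions 3.1 and 3.4–3.6 of [5]. Assumption 3.2 of that paper (strict feasibility of interior points) and its Assumption 3.3 (Lipschitz derivatives) are not used. The shape of the boundary of the cone enters the proof only through Lemma 2.1.

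Under the hypotheses of Corollary 3.3, the proof also shows that $d_a^k\to0$ along any infinite run. Every subsequence of the triples has a further subsequence with an admissible limit, and we showed that $d_a^*=0$ at any such limit. Thus a stopping test $\|d_a^k\|\le\varepsilon$ with $\varepsilon>0$ is met after finitely many iterations.

As in [5], stationarity does not require the multiplier to lie in $\mathcal{K}$, and we make no claim about convergence to KKT points.
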